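# Piecewise Linear Prediction of Orbits with Unknown Region Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential prediction of a scalar sequence generated without noise by an unknown piecewise linear (affine) map with $J$ regions. The region boundaries and slopes are arbitrary real numbers, and the map may be discontinuous. In regression, one unknown boundary already forces a total squared error linear in the data length $n$. We show that along an orbit, where each sample is the next regressor, the minimax total squared error has order $\min\{n,\sqrt{nJ\log J}\}$ for all $n$ and all $J\ge 26$. When the affine laws and one point of each region are known, we find the exact constant: for signals bounded by $A$, the minimax error is $(1+o(1))A^2\sqrt{2nJ\log_2 J}$ as $J$ and $n/(J\log J)$ grow. The upper bounds extend to every bounded sequence, at a logarithmic cost for each sample that departs from the model. For second-order models, the error is again linear in $n$.

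**Index Terms:** universal prediction, piecewise linear, threshold autoregression, minimax, kneading sequence.

## I. Introduction

Piecewise linear models, also called self-exciting threshold autoregressions [1], are among the simplest sources of nonlinear and chaotic signals. Kozat, Singer and Zeitler [2] gave a sequential predictor that competes with all such models whose regions are nodes of a fixed context tree, and they tested it on a noise-free chaotic orbit. The boundaries of a system, however, need not lie on a tree chosen in advance. Where the map jumps, an arbitrarily small misplacement of a boundary can cause an error of full size. We ask what it costs to learn arbitrary boundaries from an orbit.

If the regressors can be chosen freely, boundaries cannot be learned. An adversary places each regressor at the midpoint of the interval known to contain the boundary, and every outcome is a coin flip [3]. In the setting of [2], though, the regressor is the previous sample. On an orbit, the map itself must therefore carry out the bisection. We determine how fast it can do so.

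Throughout, $\log$ is to base 2 and $J\ge2$. A *model* $f\in\mathcal F_J$ consists of boundaries $-A=\theta_0\le\theta_1\le\dots\le\theta_J=A$ and affine *laws* $g_j(x)=w_jx+c_j$, $j=1,\dots,J$. Its state function, regions and output are
$$s(x)=1+\#\{1\le j<J:\theta_j\le x\},\qquad R_j=\{x\in\mathbb R:s(x)=j\},\qquad f(x)=g_{s(x)}(x).$$
All sequences $x^n=\{x[t]\}_{t=0}^n$ satisfy $|x[t]|\le A$. A sequential predictor forms $\hat x[t]$ from $x[0],\dots,x[t-1]$ and incurs the loss
$$l_n(x,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2 .$$
A time $t<n$ is an *outlier* for $f$ if $x[t+1]\ne f(x[t])$. A sequence with no outliers is an *orbit* of $f$. On an orbit the best model has zero loss, so the minimax regret is
$$V_n(J)=\inf_{\hat x}\ \sup_{f\in\mathcal F_J}\ \sup_{\text{orbits of }f} l_n(x,\hat x).$$
To isolate the cost of the boundaries, let $V_n^\circ(J)\le V_n(J)$ be the same quantity when the predictor is told the laws and one *marker* point in each set $R_j\cap[-A,A]$.

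We show that, up to absolute constants, for all $n\ge1$ and $J\ge26$,
$$V_n^\circ(J)\asymp V_n(J)\asymp A^2\min\{n,\sqrt{nJ\log J}\}.\tag{1}$$
Moreover, as $J\to\infty$ and $n/(J\log J)\to\infty$,
$$V_n^\circ(J)=(1+o(1))A^2\sqrt{2nJ\log J},\qquad V_n(J)\le(2+o(1))V_n^\circ(J).\tag{2}$$

A heuristic explains the constant. To get from a test of the $p$th bit of a boundary to the next test, the orbit must spell out those $p$ bits in its sequence of states, at $\log J$ bits per sample. Testing $J$ boundaries to depth $p$ then takes $n\approx Jp^2/(2\log J)$ samples and yields $Jp\approx\sqrt{2nJ\log J}$ coin flips. The main difficulty is that the map may send one boundary very close to another. The orbit can then fall where its state is uncertain at almost every step.

The closest earlier work is of two kinds. Block, Simchowitz and Tedrake [4] obtain sublinear regret for piecewise affine systems in any dimension when noise smooths the regressors; see also [5]. They justify that assumption by the bisection argument above. Equation (1) shows that scalar orbits need no smoothing. Raman, Subedi and Tewari [6] characterize the optimal number of mistakes on orbits by a combinatorial quantity. They evaluate or bound it for linear systems and Boolean networks, and construct special classes with arbitrary rates. They also note that orbits of the two-valued maps $\mathbf 1\{x\ge a\}$ are trivial to predict. Their general bound by the Littlestone dimension is infinite for $\mathcal F_J$, and we know of no published sublinear bound for this class.

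Our proofs borrow several ideas. The itineraries of boundary points are the kneading sequences of Milnor and Thurston [7], and cutting a trajectory into initial segments of them goes back to Hofbauer [8]. The final mixture is a variant of the halving and aggregating algorithms [3], [9]. The lower bounds use the known ability of piecewise affine maps to compute, with unbounded memory in two dimensions [10] and bounded memory in one [11].

Section II treats known laws and Section III unknown laws. Section IV considers second-order models. Section V proves the lower bounds, and Section VI traces their construction on an example.

## II. Piecewise Linear Prediction: Known Laws

In this section the predictor knows the laws and the markers. Both upper bounds contain the remainder
$$\Delta(L)=14\sqrt{nJ}+(6J+L)\log(16nJ).$$

**Theorem 1:** *Given $n$, $J$ laws and $J$ markers, there is a sequential predictor $\tilde x$ with the following property. For every bounded sequence $x^n$ and every $f\in\mathcal F_J$ with these laws and markers,*
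$$l_n(x,\tilde x)\le A^2\left(\sqrt{2nJ\log J}+\Delta(L)\right),$$
*where $L$ is the number of outliers of $x^n$ for $f$.*

The bound involves neither the slopes nor the distance of the samples from the boundaries. To prove it, we give a short description from which a decoder recovers $s[t]=s(x[t])$ as soon as it sees $x[t]$. We then mix over all descriptions.

### A. Proof of Theorem 1

Fix $x^n$, $f$ and an integer $0\le K\le\sqrt{2n/J}$. We point out each use of the markers and the known laws, since Section III will do without them.

**Boundary itineraries.** Let $\epsilon_j=1$ if $w_j\ge0$, and $\epsilon_j=-1$ otherwise. A *side* is a pair $\sigma=(j,d)$ with $d=\pm1$. Its endpoint is $z_\sigma[0]=\theta_j$ if $d=1$, and $z_\sigma[0]=\theta_{j-1}$ if $d=-1$. Set $\kappa_\sigma[0]=j$, $d_\sigma[0]=d$, and
$$z_\sigma[r+1]=g_{\kappa_\sigma[r]}(z_\sigma[r]),\qquad \kappa_\sigma[r+1]=s(z_\sigma[r+1]),\qquad d_\sigma[r+1]=\epsilon_{\kappa_\sigma[r]}\,d_\sigma[r].$$
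The *table of depth $k$* lists $\kappa_\sigma[r]$ for all $2J$ sides and $1\le r\le k$.

Suppose that for $0\le i<r$ we have $s[v+i]=\kappa_\sigma[i]$ and $v+i$ is not an outlier. Since $d(z_\sigma[0]-x[v])\ge0$ and the laws are monotone,
$$d_\sigma[r]\,\big(z_\sigma[r]-x[v+r]\big)\ge0.\tag{3}$$

**Exceptional times and hulls.** Each region has at most two *training times*. These are the first non-outlier time at which the sequence lies in the region, and the first such time with a different sample value. Let $E$ be the set of outliers and training times, so that $|E|\le2J+L$. Two points determine a law, which gives the following fact.

> (F) If $[t_0,t]$ contains no time of $E$ and $t<n$, then region $s[t]$ has a training time before $t_0$. Every affine function that fits its training pairs $(x[u],x[u+1])$ with $u<t_0$ maps $x[t]$ to $x[t+1]$.

The *hull* $H_j[t]\subseteq R_j$ is the convex hull of $\{x[u]:u<t,\ s[u]=j\}$, together with the marker of $R_j$ if one is given. A time $t<n$ is a *record* if $t\notin E$ and $x[t]$ lies in no hull $H_j[t]$. By (F), the state at a record is that of the nearest nonempty hull on the left or on the right.

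**Runs.** We mark out disjoint time intervals $[t_0,t_1)$, called *runs*. The first run starts at the first record. Each later run starts at the first record at or after the time when the previous run stopped.

During a run the hulls are frozen at $H_j=H_j[t_0]$. The run carries an *anchor* time $v$ and a side $\sigma=(s[v],d)$, such that $x[v]$ lies beyond $H_{s[v]}$ in direction $d$. Initially $v=t_0$. For $t=t_0+1,t_0+2,\dots$ we proceed as follows.

1. If $t=n$, $t\in E$ or $t=t_0+K+1$, the run stops, with $t_1=t$.
2. Otherwise, if $x[t]$ lies in a frozen hull, the run continues.
3. Otherwise $t$ is a *visit of class* $(\sigma,r)$, where $r=t-v\le K$.

Put $e=d_\sigma[r]$. The visit is *aligned* if both of the following hold:

- $s[v+i]=\kappa_\sigma[i]$ for $0\le i<r$;
- $e(x[t]-h)>0$ whenever $h\in H_j$ and $e(\kappa_\sigma[r]-j)>0$.

A visit that is not aligned has *type 0*. An aligned visit has *type 1* if $s[t]\ne\kappa_\sigma[r]$, and *type 2* if $s[t]=\kappa_\sigma[r]$.

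The run stops, with $t_1=t$, at every visit of type 0. It also stops at a visit of type 1 or 2 that is the first of its class and type in the whole sequence. At any other visit of type 1, the anchor moves to $t$ with side $(s[t],e)$. At any other visit of type 2, the anchor is unchanged.

Two observations will be used below. First, the second alignment condition is automatic when $s[t]=\kappa_\sigma[r]$. Second, at a visit of type 1, (3) gives $e(\kappa_\sigma[r]-s[t])>0$, and $H_{s[t]}$ is nonempty by (F). Hence $H_{s[t]}$ is the first hull met on moving from $x[t]$ in direction $-e$. In particular, the new anchor has the required property.

**Lemma 1:** *Within one class, every visit after a visit of type 2 has type 2. If markers are given, no visit after a visit of type 1 has type 0.*

*Proof:* Let $t$ be the first visit of type 2, or the first of type 1, in class $(\sigma,r)$. Let $t'>t$ be another visit of this class, and let $v,v'$ be the two anchors. The run stopped at $t$, so $x[v]$ belongs to a hull frozen for the run containing $v'$. Hence $x[v']$ lies between $x[v]$ and $z_\sigma[0]$.

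Affine maps preserve betweenness, and regions are intervals. By induction, $x[v'+i]$ lies between $x[v+i]$ and $z_\sigma[i]$ for $i\le r$, and $s[v'+i]=\kappa_\sigma[i]$ for $i<r$. Thus $s[t']$ lies between $s[t]$ and $\kappa=\kappa_\sigma[r]$. This proves the first claim.

For the second, let $t$ have type 1 and take $e=1$, the other case being symmetric. With markers all hulls are nonempty. Alignment therefore forces $s[t]=\kappa-1$, with $x[t]$ above the marker of that region. If $s[t']=\kappa$, then $t'$ has type 2. Otherwise $s[t']=\kappa-1$ and $x[t']\ge x[t]$. Then $x[t']$ is above the marker and outside the frozen hull of region $\kappa-1$. It is therefore above that hull, and the visit is aligned. ■

Let $n^0_{\sigma,r}$ and $n^1_{\sigma,r}$ count the visits of types 0 and 1 in class $(\sigma,r)$.

**Lemma 2:** *The array of these counts belongs to a set that depends only on $n,J,K$ and has at most $2^{8\sqrt{nJ}}$ elements.*

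*Proof:* A visit of type 0 or 1 retires its anchor, so the intervals $[v,t)$ of these visits are disjoint. Hence $\sum_{\sigma,r}r(n^0_{\sigma,r}+n^1_{\sigma,r})\le n$. We use the standard generating function estimate for integer partitions. For any $\lambda>0$, the number of such arrays is at most
$$e^{\lambda n}\prod_{r\ge1}(1-e^{-\lambda r})^{-4J}\le\exp\left(\lambda n+\frac{2\pi^2J}{3\lambda}\right).$$
The best $\lambda$ gives $\exp(2\pi\sqrt{2nJ/3})\le2^{8\sqrt{nJ}}$. ■

Call $f'\in\mathcal F_J$ *$k$-compatible* at $t_0$ if it has the same signs $\epsilon_j$ and the same table of depth $k$ as $f$, its regions contain the corresponding hulls $H_j[t_0]$, and its laws fit the training pairs before $t_0$. The model $f$ is itself compatible. A run is *$k$-settled* if all models that are $k$-compatible at its start give $x[t_0]$ the same state. The next lemma is the central step.

**Lemma 3:** *A run of length at most $k$ that stops at a visit of type 0 is $k$-settled.*

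*Proof:* Suppose that a compatible $f'$ has $s'(x[t_0])\ne s[t_0]$, where primes refer to $f'$. By (F),
$$g'_{s[t]}(x[t])=x[t+1]\qquad\text{for }t_0\le t<t_1.\tag{4}$$
Call an anchor $v$ with side $\sigma=(j,d)$ *disputed* if $d(s'(x[v])-j)>0$. A disputed anchor satisfies $d(x[v]-z'_\sigma[0])\ge0$. The first anchor is disputed, because $s'=j$ on $H_j$ and $x[t_0]$ lies beyond $H_j$ in direction $d$.

We show by induction that on arrival at each $t\in(t_0,t_1]$, the anchor $v$ is disputed and $s[v+i]=\kappa_\sigma[i]$ for $0\le i<r=t-v$. This holds at $t_0+1$. Assume it at $t$, and take $d_\sigma[r]=1$, the other case being symmetric.

Since $r\le k$, the two boundary itineraries agree through step $r$. By (4) and the equality of signs, the inequality for a disputed anchor propagates to $z'_\sigma[r]\le x[t]$. By (3), $x[t]\le z_\sigma[r]$. Therefore
$$s[t]\le\kappa_\sigma[r]\le s'(x[t]).\tag{5}$$
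If $x[t]$ lies in a frozen hull, the outer terms of (5) are equal. Then $s[t]=\kappa_\sigma[r]$ and the induction continues.

Otherwise $t$ is a visit. By (5), $x[t]$ lies above every $H_j$ with $j<\kappa_\sigma[r]$, so the visit is aligned. If $t<t_1$ and the type is 2, the induction continues with the same anchor. If $t<t_1$ and the type is 1, then (5) gives $s'(x[t])>s[t]$, so the new anchor is disputed.

In particular the visit at $t_1$ is aligned, which contradicts the hypothesis. ■

Let $Q_k$ be the number of runs of length greater than $k$. Since the runs are disjoint,
$$\sum_{k=0}^KQ_k\le n.\tag{6}$$
At most $|E|+1$ runs stop at a time of $E$ or at $n$. At most $4JK$ runs stop at a first visit of type 1 or 2. By Lemma 3, for $k\le K$, the number $U_k$ of runs that are not $k$-settled satisfies
$$U_k\le Q_k+4JK+|E|+1.\tag{7}$$

**The description.** Let $T_k$ be the number of possible tables of depth $k$. A description has five parts, and its weight is the product of the weights shown.

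| Part | Weight |
|---|---|
| The times in $E$, each with its state and an outlier flag | $\frac12(4nJ)^{-\lvert E\rvert}$ |
| The signs $\epsilon_j$ | $2^{-J}$ |
| A depth $k\le K$ and the table of that depth | $1/((K+1)T_k)$ |
| The array of counts | $2^{-8\sqrt{nJ}}$ |
| One bit, left or right, for each run that is not $k$-settled | $2^{-U_k}/(n+1)$ |

The weights of all possible descriptions sum to at most one.

Given the description and $x[0],\dots,x[t]$, a decoder reproduces the runs and finds $s[t]$ by induction on $t$.

- If $t\in E$, the state is listed. If $x[t]$ lies in a hull, frozen during a run and current otherwise, the state is that of the hull.
- At the start of a run, the decoder knows which models are $k$-compatible. It takes their common answer if they agree, and reads the next bit otherwise.
- At a visit, the decoder knows the class. By Lemma 1, with markers, the types in a class occur in the order 0, 1, 2, so the counts reveal the type. If the run stops, one of the first two cases applies to $t$.
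- If the run continues at a visit of type 1, the state is that of the first frozen hull in direction $-e$. Here $e=d\prod_{i<r}\epsilon_{s[v+i]}$ is known from earlier states.
- If the run continues at a visit of type 2, the state is the one already decoded at the first type 2 visit of the class.

For $t\notin E$ the decoder then announces $x[t+1]$ exactly, by (F). For $t\in E$ it abstains. A decoder whose description cannot be followed on the data abstains from then on.

**Lemma 4:** *Consider countably many decoders with weights summing to at most one, each of which announces a value or abstains at each step. There is a sequential predictor with $l_n\le A^2(\log(1/\pi)+a)$ whenever some decoder of weight $\pi$ abstains $a$ times and is otherwise correct.*

*Proof:* After each sample, keep the weight of a correct decoder, halve that of an abstaining one, and set the others to zero. Let $P(y)$ be the fraction of the current total weight that would remain if the next sample were $y$. Then $P(y)+P(y')\le1$ for $y\ne y'$.

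The function $v\mapsto\ln\cosh\sqrt v$ is concave and vanishes at zero, and $\cosh(2\ln2)=17/8>2$. Hence, for $|u|\le1$,
$$2^{-(1-u)^2}+2^{-(1+u)^2}=2^{-u^2}\cosh(2u\ln2)\ge1.$$
It follows that $\sqrt{\log(1/P(y))}+\sqrt{\log(1/P(y'))}\ge2$ for $y\ne y'$. Thus the closed intervals
$$\left\{\hat x:(\hat x-y)^2\le A^2\log(1/P(y))\right\},\qquad |y|\le A,\tag{8}$$
meet in pairs, and so have a common point. Predict that point. The losses telescope to at most $A^2\log(1/\text{final total weight})$, and the final total weight is at least $\pi2^{-a}$. ■

Apply Lemma 4 with $a=|E|$. Use (7), together with $4JK\le6\sqrt{nJ}$ and
$$J+2+\log(K+1)+\log(n+1)\le J\log(16nJ).$$
For every $k\le K$ we obtain
$$A^{-2}l_n(x,\tilde x)\le\log T_k+Q_k+14\sqrt{nJ}+(3J+L)\log(16nJ).\tag{9}$$

We now use the known laws. The table of depth $k$ is determined by the truth values of the inequalities $\theta_i\le G(\theta_j)$, where $1\le i<J$, $0\le j\le J$, and $G$ is a composition of between 1 and $k$ laws. These are fewer than $J^{k+3}$ affine inequalities in $J-1$ unknowns. A family of $m$ halfspaces in $\mathbb R^D$ has at most $\sum_{i\le D}\binom mi\le(m+1)^D$ membership patterns [12]. Hence $\log T_k\le J(k+3)\log J$.

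Averaging over $k=0,\dots,K$ and using (6),
$$\min_{k\le K}(\log T_k+Q_k)\le\frac{JK\log J}{2}+\frac n{K+1}+3J\log J.$$
With $K=\lfloor\sqrt{2n/(J\log J)}\rfloor$, the first two terms sum to at most $\sqrt{2nJ\log J}$. Substitution in (9) proves Theorem 1. ■

## III. Piecewise Linear Prediction: Unknown Laws

We now withhold the laws and the markers. This costs at most a factor of two in the leading term.

**Theorem 2:** *Given $n$ and $J$, there is a sequential predictor $\tilde x$ such that, for every bounded sequence $x^n$,*
$$l_n(x,\tilde x)\le A^2\left(2\sqrt{2nJ\log J}+\Delta(L)\right),$$
*where $L$ is the least number of outliers of $x^n$ for any $f\in\mathcal F_J$.*

Knowledge of $n$ and $J$ can also be dropped. Mixing the decoders for all pairs, with additional weights $1/(n(n+1)J(J-1))$, adds at most $A^2(2\log(nJ)+1)$ to the bound.

### A. Proof of Theorem 2

Use the same runs and descriptions, without markers and with $k=K$. The decoder needed the markers only to separate types 0 and 1. It now has the table to the full depth $K$, so it can check alignment directly from the earlier states, the frozen hulls and $x[t]$. By the first part of Lemma 1, the first $n^1_{\sigma,r}$ aligned visits of a class have type 1 and the rest have type 2.

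Thus (9) holds with $k=K$. There are at most $J^{2JK}$ tables, and $Q_K\le n/(K+1)$. With $K=\lfloor\sqrt{n/(2J\log J)}\rfloor$,
$$\log T_K+Q_K\le2JK\log J+\frac n{K+1}\le2\sqrt{2nJ\log J}.\qquad■$$

### B. Algorithmic description

Both predictors keep one decoder and one weight for each description. At each time they perform three steps:

1. Compute $P(y)$ from the decoders' announcements.
2. Output a common point of the intervals (8).
3. Observe the sample and update the weights as in Lemma 4.

If step 2 instead outputs the value with $P(y)>1/2$ whenever one exists, then every wrong prediction at least halves the total weight. The bounds of Theorems 1 and 2, without the factor $A^2$, then hold for the number of mistakes, which is the loss studied in [6].

Unlike the context tree algorithm of [2], these procedures are not computationally efficient.

## IV. 2-Dimensional Prediction

The upper bounds depend on the order structure of the line. They fail once the model may use two past samples.

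**Theorem 3:** *Consider orbits bounded by $A$ of second-order piecewise affine models with six rectangular regions and linear coefficients in $[-1,1]$, with $x[-1]$ and $x[0]$ given. The minimax loss is at least $A^2\lceil n/2\rceil$, even if everything but one threshold is known.*

*Proof:* Let $W\ge1$, let $\theta$ be uniform on $(0,1)$, and write $a=\pm1$ for the sign of $x[t-1]$. Starting from $x[-1]=W+\frac12$ and $x[0]=\frac12$, set
$$x[t+1]=\begin{cases}x[t-1]-(x[t]+W),&x[t]<0,\\ W+(x[t-1]-aW)/2,&0\le x[t]<\theta,\\ -W+(x[t-1]-aW)/2,&\theta\le x[t]<1,\\ x[t-1]+(x[t]-W),&x[t]\ge1.\end{cases}$$
By induction, $x[2i]$ is the midpoint of the dyadic interval of length $2^{-i}$ containing $\theta$, and $x[2i+1]=\pm W+2^{-i-2}$. Given the past, the two signs are equally likely. Every predictor therefore has expected loss at least $W^2$ at each odd time. Rescale by $A/(W+1)$ and let $W\to\infty$. ■

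The classical bisection argument also shows why Theorem 2 counts outliers without regard to their size. Let $f=A$ on $[-A/2,\theta)$, $f=-A$ on $[\theta,A/2)$, and $f=0$ elsewhere, with $\theta$ uniform on $(0,\delta)$ for a small $\delta$. Alternate the bisection points for $\theta$ with their images. Every residual of $f$ is at most $\delta$, yet every predictor has expected loss at least $A^2n/2$.

## V. Lower Bounds: Known Laws

We next construct a scalar map that bisects its own boundaries as fast as Theorem 1 allows.

**Theorem 4:** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $J\ge26$,*
$$V_n^\circ(J)\ge cA^2\min\{n,\sqrt{nJ\log J}\}.$$
*As $J\to\infty$ and $n/(J\log J)\to\infty$,*
$$V_n^\circ(J)\ge(1-o(1))A^2\sqrt{2nJ\log J}.$$

**Corollary 1:** *Equations (1) and (2) hold.*

Indeed, $\Delta(0)=O(\sqrt{nJ}+J\log J)$. This is $O(\sqrt{nJ\log J})$ for $n\ge J\log J$, and $o(\sqrt{nJ\log J})$ in the limit of (2). For $n<J\log J$, predicting zero loses at most $A^2n$.

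### A. Proof of Theorem 4

The map treats the digits of a test point as a queue. It removes the leading digit, stores it far down in the expansion, and adjusts the last digit when it reaches it.

Let $B=2^b\ge2$, $N\ge1$, $m\ge2$ and $q\ge1$ be integers, and put
$$Z=2N+2,\qquad M=2m+\lceil\log_B(2Z)\rceil,\qquad\eta=B^{-M}.$$
Then $2ZB^m\eta\le B^{-m}$. The unknown boundaries are $\beta_j=2j+u_j$ for $N<j\le2N$, where the $u_j$ are independent and uniform on $(0,1)$. Put $\beta_N=Z$ and $\beta_{2N+1}=2Z$, and let $W$ be large. There are four groups of regions.

*Test regions ($N+1$).* For $N\le j\le2N$ and $x\in[\beta_j,\beta_{j+1})$,
$$f(x)=(-1)^jW+x-2j+2j\eta.$$

*Return regions (6).* For $\mu\in\{0,1,2\}$ and $x\in\pm W+[\mu,\mu+1)$,
$$f(x)=x\mp W+2Z+\alpha_\mu\eta,\qquad(\alpha_0,\alpha_1,\alpha_2)=(0,\tfrac52,2).$$
The regions with $\mu=0,2$ are extended outward, with the same laws, so that the two triples cover $x<0$ and $x\ge2Z+3$.

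*Digit regions ($8B$).* Write $x\in[2Z,2Z+3)$ as $x=2Z+\mu+(d+\rho)/B$, with $\mu\in\{0,1,2\}$, $d\in\{0,\dots,B-1\}$ and $\rho\in[0,1)$. Let $\nu(d)$ be the largest power of two dividing $d$, with $\nu(0)=0$. For $\mu\in\{0,2\}$,
$$f(x)=\begin{cases}\rho+\eta d+(\mu-1)\eta\,\nu(d)/2,&\rho<ZB^m\eta,\\ \rho+\eta d+B^m\eta,&ZB^m\eta\le\rho<B^{-m},\\ 2Z+\mu+\rho+\eta d,&\rho\ge B^{-m}.\end{cases}$$
For $\mu=1$, set $f(x)=\rho$ if $\rho<B^{-m}$, and $f(x)=2Z+1+\rho$ otherwise.

*Scaling regions (2).* Set $f(x)=B^qx$ on $[0,2ZB^{-q})$ and $f(x)=Bx$ on $[2ZB^{-q},Z)$. If $q=1$, the laws coincide and the cut may be placed anywhere inside $(0,Z)$.

There are $J=N+8B+9$ regions. For large $W$, the map sends $[-W-2Z-1,\,W+2Z+1]$ into itself. The laws do not depend on the $u_j$. Neither do the markers, if we take $Z$ for the first test region and $2j+\frac32$ for the others.

**One round.** Let $N<j\le2N$, and let $y=0.d_1\cdots d_\ell$ in base $B$, with $d_\ell\ne0$ and $\ell\le m$. A *test round* starts at $2j+y$, and an *erasing round* starts at $2j+1+y$. After two steps the sample is $2Z+\mu+y+a\eta$, where
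$$(\mu,a)=\begin{cases}(0,\,2j),&\text{in a test with }y\ge u_j,\\(2,\,2j),&\text{in a test with }y<u_j,\\(1,\,2j+\frac52),&\text{in an erasing round}.\end{cases}$$
In all cases $Z\le a\le2Z-1$. Put $y_i=0.d_1\cdots d_i$ in a test round and $y_i=0$ in an erasing round. We claim that after $i<\ell$ further steps the sample is
$$2Z+\mu+0.d_{i+1}\cdots d_\ell+B^i\eta(a+y_i).\tag{10}$$
At the point (10) we have $d=d_{i+1}$ and
$$\rho=0.d_{i+2}\cdots d_\ell+B^{i+1}\eta(a+y_i),$$
whose second term is less than $B^{-m}$. If $i+1<\ell$, the first term lies in $[B^{-m},1-B^{-m}]$. The law for $\rho\ge B^{-m}$ then gives (10) with $i+1$ in place of $i$, which proves the claim.

If $i+1=\ell$, the first term vanishes. Then $\rho<B^{-m}$, and $\rho\ge ZB^m\eta$ exactly when $\ell=m$. The next sample is therefore $B^{\ell-M}X'$, where
$$X'=\begin{cases}2j+y+(\mu-1)\nu(d_\ell)B^{-\ell}/2,&\text{in a test with }\ell<m,\\ 2j+1+y,&\text{in a test with }\ell=m,\\ 2(j+1)+\frac12,&\text{in an erasing round}.\end{cases}\tag{11}$$
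Since $X'\in[Z,2Z)$, the scaling regions multiply by $B^q$ while at least $q$ powers of $B$ are missing, and by $B$ after that. The orbit thus reaches $X'$. The whole round takes at most $\ell+\tau$ steps, where $\tau=M/q+q+1$.

**The whole orbit.** Start at $x[0]=Z+\frac12$. If $y$ is an odd multiple of $2^{-p}$, then $\ell=\lceil p/b\rceil$ and $\nu(d_\ell)B^{-\ell}=2^{-p}$. The first case of (11) is therefore one step of bisection toward $u_j$. The orbit tests $u_j$ exactly $(m-1)b+1$ times, erases $y$, and moves on to $u_{j+1}$. The time spent on each boundary is at most
$$\frac{bm(m-1)}2+2m+\big((m-1)b+2\big)\tau.\tag{12}$$

The times of the tests are deterministic. At each test, given the past, $u_j$ is uniform on an interval with midpoint $y$. The next sample takes two equally likely values at least $2W-2$ apart, so any predictor has expected loss at least $(W-1)^2$ on it. Rescaling by $A/(W+2Z+1)$ and letting $W\to\infty$ gives
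$$V_n^\circ(J)\ge A^2\cdot\#\{\text{tests begun before time }n\}.\tag{13}$$

**Choice of parameters.** Given $J\ge26$, let $B$ be the largest power of two not exceeding $\max\{2,J/(16\log J)\}$, and let $N=J-8B-9$. Then $N\ge J/26$ and $b\asymp\log J$, while $Nb/(J\log J)\to1$ as $J\to\infty$. Also $M=2m+O(1)$. With $q=\lceil\sqrt M\rceil$, expression (12) is at most $b(m^2/2+Cm^{3/2})$ for an absolute constant $C$.

Put $\gamma=n/(Nb)$. If $\gamma$ exceeds a large absolute constant $\gamma_0$, take the largest $m$ with $m^2/2+Cm^{3/2}\le\gamma$. All rounds then finish by time $n$, and the number of tests is at least
$$Nb(m-1)=\big(1-O(\gamma^{-1/4})\big)\sqrt{2nNb}.$$
With (13), this proves both claims in this range.

If $\gamma\le\gamma_0$, take $m=2$. Each round lasts $O(1)$ steps, at least half of the rounds begun at any time are tests, and there are at least $Nb\ge n/\gamma_0$ tests in all. Hence $\Omega(n)$ tests begin before time $n$. ■

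An adversary can also make a deterministic predictor err at every test. Together with Section III-B, this shows that (1) and (2), without the factor $A^2$, hold for the optimal deterministic mistake bound.

## VI. An Example

Take $N=1$, $B=2$ and $q=1$. The map has 26 regions, one unknown boundary $4+u_2$, and only the slopes 1 and 2. Let $m=3$, so that $\eta=2^{-9}$, and suppose $\frac12<u_2\le\frac34$. The first two rounds are
$$4.5\ \to\ -W+2.5+2\eta\ \to\ 10.5+4\eta\ \to\ 9.5\eta\ \to\cdots\to\ 4.75,$$
$$4.75\ \to\ W+0.75+4\eta\ \to\ 8.75+4\eta\ \to\ 8.5+9\eta\ \to\ 18.5\eta\ \to\cdots\to\ 4.625,$$
where the omitted steps are doublings. The first step of each round reveals one bit of the boundary, and the remaining steps compute the next midpoint.

For general $m$, (12) shows that this map makes $m$ tests in $O(m^2)$ steps. The order $\sqrt n$ is therefore unavoidable even with one unknown boundary and slopes at most 2.

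## VII. Conclusions

Arbitrary region boundaries can be learned from a scalar orbit, although they cannot be learned from freely chosen regressors or from a second-order orbit. The minimax total squared error has order $A^2\min\{n,\sqrt{nJ\log J}\}$. With known laws and markers, it is asymptotic to $A^2\sqrt{2nJ\log J}$.

For unknown laws, the leading constant is determined only within a factor of two. The lower bound needs $J\ge26$, and its models depend on $n$. We leave open the rate for fewer regions, and whether a polynomial-time predictor attains these bounds.
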